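# A Functional Scaling Law for Flat-Direction Multiscale Momentum up to the Stability Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Flat-direction multiscale momentum adds a slowly decaying gradient average to an optimizer and applies it only where the curvature is small. Zhu, Fang, Wang and Yuan estimated its excess risk in Gaussian linear regression, for learning rates far below the stability threshold and for horizons limited by the dimension. We remove both restrictions. Our two-sided estimate holds for every spectrum and batch size, with constants independent of the momentum parameters. After a burn-in, it covers every stable constant learning rate and a broad class of schedules, including warm-up and decay to zero. A closed-form noise gain describes how the fast momentum damps the slow one. For power-law data, we deduce the optimal convergence exponent of the method over all schedules with a stable peak. On sufficiently hard tasks, slow momentum along flat directions strictly improves this exponent.

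## 1 Introduction

A functional scaling law expresses the final loss through the whole learning rate schedule, as a *signal learning* term plus a *noise accumulation* term [2]. Zhu et al. [1, Theorem 7.2] proved such a law for an optimizer with a fast momentum in all directions and a slow momentum in the flat ones.

Their proof perturbs around zero learning rate. Let $\alpha_{\rm s}$ be the slow decay rate, $a_{\rm full}$ the total momentum gain, and $\lambda_1$ the top Hessian eigenvalue. Their admissibility conditions force

$$
a_{\rm full}\lambda_1\eta_{\max}\le\frac{\alpha_{\rm s}^2}{1024},\qquad
\Big|\frac{\eta_{i+1}}{\eta_i}-1\Big|\le\frac{\alpha_{\rm s}^2}{1024},\qquad
a_{\rm full}^2\lambda_1^2\sum_{i<k}\eta_i^2\le\frac1{64}.
\tag{1}
$$

The last condition excludes every fixed learning rate once the number of steps $k$ is large. The theorem also bounds the accumulated learning rate by a power of the dimension, and matching estimates beyond that point are left open [1, Remark 7.3]. We therefore ask:

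<p align="center"><b>What is the risk of multiscale momentum at large learning rates and long horizons?</b></p>

We obtain three results.

- **A law up to the stability threshold.** Theorem 3.3 gives matching upper and lower bounds in both the overdamped and the oscillatory regime. It has no upper limit on the horizon and needs no power-law assumption. Its hypotheses follow from those of [1].
- **An explicit noise gain.** One rational function of the hyperparameters gives the noise floor and the stability threshold up to constants.
- **Optimal exponents.** Corollary 3.10 finds the best power-law rate of the method when the peak learning rate is stable. The method attains the minimax rate on tasks where no such tuning without slow momentum does.

### 1.1 Notations

The relations $\lesssim,\gtrsim,\asymp$ hide positive constants, which we also write as $c,C$. Unless stated otherwise, these depend only on the margin $\delta$ in Assumption 3.2. We use the convention $0^0=1$.

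## 2 Preliminaries and Related Works

**Scaling laws with schedules and momentum.** Li et al. [2] introduced functional scaling laws for SGD, and [3] used them to study optimal schedules, including the power decay that we use below. Apart from [1], the closest work is that of Wang et al. [4]. They obtain two-sided laws for Polyak and Nesterov momentum in both damping regimes, with one momentum buffer and a constant learning rate. We treat two interacting buffers, a flat-direction projection and varying learning rates. Unlike us, they also bound the early transient.

**Stability and acceleration.** Yarotsky and Velikanov [5] characterize the stability of stationary methods with memory through the total mass of a noise kernel. Proposition 3.6 follows this principle and evaluates the mass. For spectral exponent $\nu$, a single momentum can multiply the convergence exponent of SGD by $2-1/\nu$ [5, 6, 7], and unbounded memory can do better [8]. Wan and Fang [7] reach the minimax rate on all power-law tasks, up to logarithms, with a preconditioner that stores leading eigenvectors and eigenvalues. Our exponent concerns the algorithm of [1], which uses only a projection.

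**Tools.** Comparing momentum with SGD through the total weight that each gradient eventually receives is an established idea; see [9]. The bilinear transform, frozen-time Lyapunov functions for slowly varying systems [10], and the integral formula of Lemma A.7 [11] are classical. Our task is to make the resulting estimates two-sided and uniform in all parameters.

## 3 Theoretical Analysis

### 3.1 Problem Formulation

We use the model of [1] with a general batch size $B$. Features are $\phi\sim\mathcal N(0,H)$, where $H=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$ and $\lambda_1\ge\dots\ge\lambda_d>0$. The label is $\langle\phi,w^\star\rangle$ plus independent $\mathcal N(0,\sigma^2)$ noise, with $\sigma>0$. The excess risk is $\mathcal E(w)=\frac12u^\top Hu$, where $u=w-w^\star$.

Let $g_i$ be the gradient of the half squared loss, averaged over $B$ fresh samples. Let $Q$ project onto the coordinates $j>r$, where $0\le r<d$. The algorithm is

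$$
\begin{aligned}
m_i^{\#}&=(1-\alpha_\#)m_{i-1}^{\#}+g_i,\qquad \#\in\{\mathrm f,\mathrm s\},\\
w_{i+1}&=w_i-\eta_i\big(\chi Qm_i^{\rm s}+\gamma g_i+m_i^{\rm f}\big).
\end{aligned}
\tag{2}
$$

Here $w_0=m_{-1}^\#=0$, $0<\alpha_{\rm s}<\alpha_{\rm f}\le1$, and $\chi,\gamma,\eta_i\ge0$. Write $T_k=\sum_{i<k}\eta_i$ and $\eta_{\max}=\max_{i<k}\eta_i>0$.

Put $\chi_j=\chi\mathbb I_{\{j>r\}}$. Let $\alpha_j=\alpha_{\rm s}$ if $\chi_j>0$, and $\alpha_j=\alpha_{\rm f}$ otherwise. Define

$$
\begin{gathered}
\kappa_{j,\ell}=\gamma\mathbb I_{\{\ell=0\}}+(1-\alpha_{\rm f})^\ell+\chi_j(1-\alpha_{\rm s})^\ell,\\
a_j=\gamma+\frac1{\alpha_{\rm f}}+\frac{\chi_j}{\alpha_{\rm s}},\qquad
b_j=\frac12\Big(\gamma+\frac1{2-\alpha_{\rm f}}+\frac{\chi_j}{2-\alpha_{\rm s}}\Big).
\end{gathered}
$$

Thus $\kappa_{j,\ell}$ is the weight of a gradient of age $\ell$, and $a_{\rm full}=a_d$. The following assumption is needed only for explicit rates.

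**Assumption 3.1 (Power-law model).** For some $\nu>1$ and $s>0$, we have $\lambda_j\asymp j^{-\nu}$ and $\lambda_j|w_j^\star|^2\asymp j^{-1-s\nu}$. Whenever this is assumed, hidden constants may depend on $\nu$, $s$ and the constants in these two relations.

### 3.2 Theoretical Results

Fix $\delta\in(0,1)$ and $C_0>0$. The proof supplies constants $\varepsilon_0\in(0,\frac1{10}]$ and $C_1\ge4$ that depend only on $\delta$.

**Assumption 3.2 (Admissible schedules).** The following hold for every $j$.

- **(A1) Margin.** $b_j\lambda_j\eta_{\max}\le1-\delta$.
- **(A2) Regularity of large steps.** With $\bar\eta_{j,i}=\max\{\eta_i,\alpha_j/(8a_j\lambda_j)\}$, we have $|\log(\bar\eta_{j,i+1}/\bar\eta_{j,i})|\le\varepsilon_0\alpha_j$ for $i<k-1$.
- **(A3) No blow-up.** $\max_{i<k}\mathbb E\mathcal E(w_i)\le C_0\sigma^2$.
- **(A4) Small steps or burn-in.** Either $a_j\lambda_j\eta_{\max}\le\dfrac{\alpha_j}{6\log(eB/\alpha_j)}$, or $\alpha_jT_k\ge C_1\eta_{\max}\log^2(eBk)$.

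The law involves the *effective steps*

$$
h_{j,i}=\min\Big\{\lambda_j\sum_{t=i}^{k-1}\eta_t\kappa_{j,t-i},\ \frac{\alpha_j}4\Big\}
$$

and the *noise gain*

$$
\mathsf N_j(x)=\gamma x+\frac{x}{\alpha_{\rm f}+\gamma x}
+\frac{\chi_jx}{\alpha_{\rm s}+\gamma x+\dfrac{\alpha_{\rm f}x}{\alpha_{\rm f}^2+(1+\chi)x}}.
\tag{3}
$$

The last denominator is the damping of the slow momentum. Its three terms come from its own decay, the direct gradient step and the fast momentum.

**Theorem 3.3 (Two-Sided Estimate of the Excess Risk).** *Under Assumption 3.2, the iterates of (2) satisfy*

$$
\mathbb E\mathcal E(w_k)\asymp
\underbrace{\mathsf S(T_k)}_{\text{signal learning}}
+\underbrace{\frac{\sigma^2}{B}\sum_{j=1}^d\mathsf V_j}_{\text{noise accumulation}},
\tag{4}
$$

*where $\mathsf S(t)=\sum_j\lambda_j|w_j^\star|^2e^{-2a_j\lambda_jt}$ and*

$$
\mathsf V_j=
\begin{cases}
\displaystyle\sum_{i<k}h_{j,i}^2\exp\Big(-2\sum_{i<t<k}h_{j,t}\Big),& a_j\lambda_j\eta_{k-1}\le\alpha_j/6,\\[2mm]
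\mathsf N_j(\lambda_j\eta_{k-1}),&\text{otherwise.}
\end{cases}
$$

*The constants in (4) depend only on $\delta$ and $C_0$.*

**Remark 3.4 (Scope).** The hypotheses of [1, Theorem 7.2], where $B=1$, imply Assumption 3.2. The first inequality in (1) gives (A1) with $\delta=1/2$ and makes $\bar\eta_{j,i}$ constant in $i$. It also gives the first alternative of (A4), because $\alpha\log(e/\alpha)\le1$ on $(0,1]$. Condition (A3) is the conclusion of Step 1 of the proof in [1].

Condition (A2) places no restriction on learning rates below $\alpha_j/(8a_j\lambda_j)$. For fixed hyperparameters and any nonzero Lipschitz profile $f\ge0$ on $[0,1]$, the schedule $\eta_i=f(i/k)$ satisfies (A2) and (A4) for all large $k$. This includes linear warm-up followed by cosine or linear decay to zero.

**Remark 3.5 (The order of (A2) is sharp).** The theorem is false with $\varepsilon_0=2$. Take $d=1$, $\lambda_1=w^\star=\sigma=1$, $\gamma=\chi=0$, and fix $\rho=1-\alpha_{\rm f}\in[\frac12,1)$. Let $\eta_{2l}=2\rho$ and $\eta_{2l+1}=2$. Then (A1) holds with $\delta=1/3$, and $\log(1/\rho)\le2\alpha_{\rm f}$.

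Two steps map the mean of $(u,m^{\rm f})$ to $(-u,\alpha_{\rm f}u-\rho^2m^{\rm f})$. This map has bounded powers, so with $B=k^2$ and large $k$, (A4) holds and (A3) follows from Lemma A.1 with $C_0$ independent of $k$. The right side of (4) tends to zero, but $\mathbb E\mathcal E(w_k)\ge\frac12$ for even $k$.

The next result makes (A3) checkable. Call $\eta>0$ *stable* if the constant schedule $\eta_i\equiv\eta$ gives $\sup_k\mathbb E\mathcal E(w_k)<\infty$.

**Proposition 3.6 (Stability Threshold).** *There is $c_\star=c_\star(\delta)>0$ such that:*

1. *If (A1) and (A2) hold and $\sum_j\mathsf N_j(\lambda_j\eta_{\max})\le c_\star B$, then $\max_{i\le k}\mathbb E\mathcal E(w_i)\lesssim\mathcal E(w_0)+\sigma^2$.*
2. *If $\eta$ is stable, then $b_j\lambda_j\eta<1$ for all $j$. If it also satisfies (A1), then $\sum_j\mathsf N_j(\lambda_j\eta)\lesssim B$.*

In particular, Theorem 3.3 applies to every stable learning rate for all large $k$, with suitable $\delta$ and $C_0$. The constants in the next two corollaries again depend only on $\delta$ and $C_0$.

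**Corollary 3.7 (Kernel Form at All Horizons).** *Suppose Assumption 3.2 holds and all $\eta_i>0$. Suppose also that, for every $j$,*

$$
\max_i|\log(\eta_{i+1}/\eta_i)|\le\varepsilon_0\alpha_j,\qquad k\ge4/\alpha_j,\qquad a_j\lambda_j\eta_{k-1}\le\alpha_j/6.
$$

*Then, with $\mathsf K(t)=\sum_ja_j^2\lambda_j^2e^{-2a_j\lambda_jt}$,*

$$
\mathbb E\mathcal E(w_k)\asymp\mathsf S(T_k)+\frac{\sigma^2}B\sum_{i<k}\eta_i^2\,\mathsf K(T_k-T_i).
$$

**Remark 3.8 (Long horizons).** The closed forms in [1] approximate $\mathsf S$ and $\mathsf K$ for $a_{\rm full}t\lesssim d^\nu$. Corollary 3.7 has no such restriction, and so supplies the matching bounds missing from [1, Remark 7.3].

For example, under Assumption 3.1 let $\lambda_j=j^{-\nu}$, $d\ge2r$ and $z=a_{\rm full}t/d^\nu\ge1$. The flat parts of $\mathsf S(t)$ and $\mathsf K(t)/a_{\rm full}^2$ are then of order

$$
d^{1-q}(z^{-1}+d^{-1})e^{-2z},
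$$

with $q=1+s\nu$ and $q=2\nu$ respectively. Indeed, the term $j=d-l$, divided by $d^{-q}e^{-2z}$, is $\lesssim e^{-\nu zl/d}$, and it is $\gtrsim e^{-Czl/d}$ for $l<d/2$.

**Corollary 3.9 (Constant Learning Rate).** *Let $\eta_i\equiv\eta$ satisfy (A1) and (A3), and let $\alpha_jk\ge C_1\log^2(eBk)$ for all $j$. Then*

$$
\mathbb E\mathcal E(w_k)\asymp\mathsf S(\eta k)+\frac{\sigma^2}B\sum_j\mathsf N_j(\lambda_j\eta)\min\{1,a_j\lambda_j\eta k\}.
$$

Finally, we tune the algorithm. Let $\mathcal E_k^\star$ be the infimum of $\mathbb E\mathcal E(w_k)$ over $\alpha_{\rm f},\alpha_{\rm s},\gamma,\chi,r$ and over all deterministic schedules whose peak $\eta_{\max}$ is stable. These schedules need not satisfy Assumption 3.2. Let $\mathcal E_{k,0}^\star$ be the same infimum with $\chi=0$.

**Corollary 3.10 (Optimal Acceleration by Slow Momentum).** *Suppose Assumption 3.1 holds, $B=1$, $\sigma$ is fixed and $d\ge k$. Put $\mu=1-1/\nu$ and $\theta_\star=\nu/(1+s\nu)$. As $k\to\infty$,*

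$$
\mathcal E_k^\star=k^{-s\min\{\theta_\star,\;1+\mu+\mu^2\}+o(1)},\qquad
\mathcal E_{k,0}^\star=k^{-s\min\{\theta_\star,\;1+\mu\}+o(1)}.
$$

*In either formula, if $\theta_\star$ is strictly the smaller entry, the infimum is of exact order $k^{-s\theta_\star}$.*

The rate $k^{-s\theta_\star}$ is minimax, and the second formula agrees with the known single-momentum rate [7]. For $\nu=4$ and $s=1/4$, multiscale momentum attains the minimax rate $k^{-1/2}$, whereas the optimum with $\chi=0$ is $k^{-7/16+o(1)}$. This separation lies outside (1). That condition implies $a_{\rm full}\lambda_1T_k\le\sqrt k/8$, and hence a risk $\gtrsim k^{-s/2}=k^{-1/8}$.

## 4 Conclusion and Discussion

The signal–noise description of multiscale momentum persists up to the stability threshold and at arbitrarily long horizons. Directions with a small final step accumulate noise like SGD with effective steps. The others equilibrate at the noise gain (3).

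Some questions remain. We do not describe the oscillatory transient before the burn-in, or abrupt changes of a large learning rate. As in [1], the constants depend on the signal-to-noise ratio through $C_0$. Corollary 3.10 assumes an exact projection whose rank may grow with $k$, and it leaves open whether temporarily unstable learning rates can improve the exponent.

# Appendix

## A Proof

**Notations.** Fix the horizon $k$ and a direction $j$, and drop the index $j$. We count time backwards: $x_n=\lambda\eta_{k-1-n}$ for $0\le n<k$, and $x_k=x_{k-1}$. For $x\ge0$, put

$$
\tau=ax/\alpha,\qquad \bar x=\max\{x,\alpha/(8a)\},\qquad\bar\tau=\max\{\tau,1/8\},
$$

with a subscript $n$ when $x=x_n$. Let $\rho=1-\alpha$, $(c_1,\rho_1)=(1,1-\alpha_{\rm f})$ and $(c_2,\rho_2)=(\chi_j,\rho)$. Then $\kappa_\ell=\gamma\mathbb I_{\{\ell=0\}}+c_1\rho_1^\ell+c_2\rho_2^\ell$, and

$$
\sum_\ell\kappa_\ell=a,\qquad\kappa_{\ell+1}\le\rho\kappa_\ell,\qquad\kappa_0/2\le2b\le\kappa_0\le a.
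$$

Define the backward response by

$$
p_0=1,\qquad v_n=\sum_{l\le n}\kappa_{n-l}x_lp_l,\qquad p_{n+1}=p_n-v_n.
\tag{5}
$$

Let $V=\sum_{n<k}v_n^2$. For the infinite constant sequence $x_n\equiv x$, let $N(x)=\sum_{n\ge0}v_n^2$. Also put

$$
\tilde h_n=\sum_{l\le n}\kappa_{n-l}x_l,\qquad h_n=\min\{\tilde h_n,\alpha/4\},\qquad X_n=\sum_{l<n}h_l,\qquad Y_n=\frac1\alpha\sum_{l<n}h_l^2.
$$

Thus $\mathsf V=\sum_{n<k}h_n^2e^{-2X_n}$ when $\tau_0\le1/6$. Cauchy–Schwarz and the inequality $h\le1-e^{-2h}$ on $[0,\frac14]$ give, respectively,

$$
V\ge\frac{(1-p_k)^2}{k},\qquad\sum_{n\ge l}h_n^2e^{-2X_n}\le\big(\max_nh_n\big)e^{-2X_l}.
\tag{6}
$$

Directly from (3),

$$
\mathsf N(x)\text{ is nondecreasing},\qquad \mathsf N(x)/x\le a\text{ is nonincreasing},\qquad\mathsf N(x)\ge\tfrac45ax\ \text{ if }\tau\le\tfrac14.
\tag{7}
$$

**Lemma A.1 (Backward representation).** *For every schedule,*

$$
2\mathbb E\mathcal E(w_k)=\sum_j\lambda_j|w_j^\star|^2p_{j,k}^2+\frac1B\sum_j\sum_{n<k}v_{j,n}^2\,\mathbb E\big[\sigma^2+2\mathcal E(w_{k-1-n})+\lambda_ju_{j,k-1-n}^2\big].
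\tag{8}
$$

*Proof.* In the fixed coordinate write $g_i=\lambda u_i+\xi_i$. The $\xi_i$ are martingale differences. By the Gaussian fourth-moment formula, their conditional variance is $\lambda(\sigma^2+2\mathcal E(w_i)+\lambda u_i^2)/B$.

The update is $u_{t+1}-u_t=-\eta_t\sum_{i\le t}\kappa_{t-i}g_i$. Summing by parts and then exchanging the order of summation gives

$$
u_k-p_ku_0=\sum_{n<k}p_n(u_{k-n}-u_{k-1-n})+\sum_{n<k}v_nu_{k-1-n}
=-\frac1\lambda\sum_{n<k}v_n\xi_{k-1-n}.
$$

Compute $\lambda\mathbb Eu_k^2$ from this identity and sum over $j$. ∎

**Lemma A.2 (Overdamped response).** *Suppose $\tau_n\le1/4$ for all $n<m$. Then $p_{n+1}\ge(1-\alpha/2)p_n>0$ for $n<m$. For $n\le m$,*

$$
e^{-X_n-4Y_n}\le p_n\le e^{-X_n},\qquad0\le a\sum_{l<n}x_l-X_n\le\tfrac14.
\tag{9}
$$

*Moreover,*

$$
e^{-2}\sum_{n<m}h_n^2e^{-2X_n}\le\sum_{n<m}v_n^2\le\frac{16}9\sum_{n<m}h_n^2e^{-2X_n}.
\tag{10}
$$

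*Proof.* Here $h_n=\tilde h_n$ for $n<m$. Substituting $p_l=p_n+\sum_{t=l}^{n-1}v_t$ into (5) gives

$$
v_n=h_np_n+\sum_{t<n}v_t\sum_{l\le t}\kappa_{n-l}x_l,\qquad0\le\sum_{l\le t}\kappa_{n-l}x_l\le\rho^{n-t}h_t.
\tag{11}
$$

Put $\pi_n=v_n/p_n$ and $\varrho=\rho/(1-\alpha/2)$, so that $\sum_{l\ge1}\varrho^l=2\rho/\alpha$. If $0\le\pi_t\le\alpha/2$ for all $t<n$, then (11) yields

$$
0\le\pi_n-h_n\le\sum_{t<n}\varrho^{n-t}h_t\pi_t\le\alpha/4.
$$

By induction, $h_n\le\pi_n\le\alpha/2$ for all $n<m$. This proves the first claim and $p_n\le e^{-X_n}$.

On any initial segment, Young's convolution inequality gives $\|\pi\|_2\le\|h\|_2+\frac12\|\pi\|_2$. Hence $\|\pi\|_2\le2\|h\|_2$ and $\sum_{t<n}(\pi_t-h_t)\le4\rho Y_n$. Since $-\log(1-\pi)\le\pi+\pi^2$ on $[0,\frac12]$,

$$
-\log p_n\le X_n+4\rho Y_n+4\alpha Y_n=X_n+4Y_n.
$$

The difference in the second part of (9) equals $\sum_{l<n}x_l\sum_{\ell\ge n-l}\kappa_\ell$, which is at most $\sum_{l<n}ax_l\rho^{n-l}\le\frac14$.

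Young's inequality applied to (11) gives $\|v\|_2\le\|hp\|_2+\frac14\|v\|_2$. This proves the upper bound in (10). For the lower bound, use $v_n^2\ge h_n^2e^{-2X_n}e^{-8Y_n}$. By (6),

$$
\sum_{n<m}h_n^2e^{-2X_n}Y_n=\frac1\alpha\sum_{l<m}h_l^2\sum_{l<n<m}h_n^2e^{-2X_n}\le\frac14\sum_{l<m}h_l^2e^{-2X_l}.
$$

Jensen's inequality with weights $h_n^2e^{-2X_n}$ finishes the proof. ∎

For larger steps, $p_n$ may change sign, and we use quadratic forms instead. Assume $bx\le1-\delta$ in Lemmas A.3–A.6. For $i=1,2$, set

$$
\beta_i=\frac{1-\rho_i}{1+\rho_i},\qquad\omega_i=\frac{c_i\rho_i}{(1+\rho_i)^2},\qquad f_i=(1+\beta_i)\omega_i.
$$

Set also

$$
f_0=b-\omega_1-\omega_2,\qquad y=\frac x{1-bx},\qquad\beta_0=f_0y,\qquad K_i=f_iy,\qquad K=K_1+K_2.
$$

Then $y\asymp x$, $by\le1/\delta$ and $\beta_2\le\beta_1\le1$. Direct substitution gives

$$
f_0=\frac\gamma2+\sum_i\frac{c_i(1-\rho_i)}{2(1+\rho_i)^2}>0,\qquad f_0+\sum_i\frac{f_i}{\beta_i}=\frac a2.
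\tag{12}
$$

For $Z=(z_0,z_1,z_2)^\top$, define

$$
A_x=\begin{pmatrix}-\beta_0&-f_1&-f_2\\y&-\beta_1&0\\y&0&-\beta_2\end{pmatrix},\qquad
\Upsilon_x(Z)=byz_0+\sum_i\omega_iz_i,\qquad p(Z)=z_0-\sum_i\omega_iz_i.
$$

A dot denotes differentiation along $\dot Z=A_xZ$ with $x$ fixed.

**Lemma A.3 (Midpoint form).** *Let $z_{i,n}=(1+\rho_i)\sum_{l<n}\rho_i^{n-1-l}x_lp_l$ for $i=1,2$, and $z_{0,n}=p_n+\sum_i\omega_iz_{i,n}$. Put $\Sigma_n=Z_n+Z_{n+1}$. Then $Z_0=(1,0,0)^\top$ and*

$$
Z_{n+1}-Z_n=A_{x_n}\Sigma_n,\qquad v_n=\Upsilon_{x_n}(\Sigma_n).
$$

*Consequently, every quadratic form $L$ satisfies, with $x=x_n$,*

$$
L(Z_{n+1})-L(Z_n)=\tfrac12\dot L(\Sigma_n).
\tag{13}
$$

*Proof.* For $i=1,2$, the recursion $z_{i,n+1}=\rho_iz_{i,n}+(1+\rho_i)x_np_n$ can be written in two ways:

$$
z_{i,n+1}-z_{i,n}=-\beta_i\Sigma_{i,n}+2x_np_n,\qquad z_{i,n+1}=\frac{\rho_i}{1+\rho_i}\Sigma_{i,n}+x_np_n.
$$

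Since $v_n=\gamma x_np_n+\sum_ic_iz_{i,n+1}/(1+\rho_i)$, the second form gives $v_n=2bx_np_n+\sum_i\omega_i\Sigma_{i,n}$. Hence

$$
\Sigma_{0,n}=2p_n-v_n+\sum_i\omega_i\Sigma_{i,n}=2(1-bx_n)p_n,
$$

that is, $2x_np_n=y_n\Sigma_{0,n}$. This proves the formula for $v_n$ and the last two rows of the recursion. The first row follows from $z_{0,n+1}-z_{0,n}=-v_n+\sum_i\omega_i(z_{i,n+1}-z_{i,n})$. Polarization gives (13). ∎

**Lemma A.4 (Noise gain at a frozen learning rate).** *For $x>0$, let $G_x(Z)=2\int_0^\infty\Upsilon_x(e^{tA_x}Z)^2\,dt$. Then $\dot G_x=-2\Upsilon_x^2$ and $G_x(Z_0)=N(x)\asymp\mathsf N(x)$. Moreover,*

$$
G_x(Z)+|x\partial_xG_x(Z)|\lesssim\mathsf N(x)\Big(z_0^2+\frac1y\sum_if_iz_i^2\Big).
\tag{14}
$$

*Proof. Part 1: an exact formula.* Write $S_i=\beta_0+\beta_i$. The characteristic polynomial of $A_x$ is

$$
D(\zeta)=(\zeta+\beta_0)(\zeta+\beta_1)(\zeta+\beta_2)+K_1(\zeta+\beta_2)+K_2(\zeta+\beta_1)=:\zeta^3+D_2\zeta^2+D_1\zeta+D_0.
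$$

Its coefficients are positive, and so is

$$
\Delta:=D_1D_2-D_0=(\beta_1+\beta_2)S_1S_2+K_1S_1+K_2S_2.
$$

By the Routh–Hurwitz criterion, the eigenvalues of $A_x$ have negative real parts. Hence $G_x$ is finite and $\dot G_x=-2\Upsilon_x^2$. Also $(I-A_x)^{-1}(I+A_x)$ has spectral radius below one, so summing (13) gives $N(x)=G_x(Z_0)$.

Let

$$
R(\zeta)=y\big[b(\zeta+\beta_1)(\zeta+\beta_2)+\omega_1(\zeta+\beta_2)+\omega_2(\zeta+\beta_1)\big]=:R_2\zeta^2+R_1\zeta+R_0.
$$

One checks that $D=(1+by)\zeta(\zeta+\beta_1)(\zeta+\beta_2)+(1-\zeta)R$. In particular, $R_0=D_0$. Solving $(\zeta-A_x)\hat Z=Z$ and using this identity shows that $\Upsilon_x(e^{tA_x}Z)$ has Laplace transform $R_Z/D$, where

$$
R_Z(\zeta)=p(Z)R(\zeta)+(1+by)\sum_i\omega_iz_i\,\zeta(\zeta+\beta_{3-i}).
\tag{15}
$$

Lemma A.7 now gives

$$
N(x)=\frac{M-2R_0R_2}{\Delta},\qquad M:=D_1R_2^2+R_1^2+D_0D_2.
$$

Since $R(-\beta_1)\le0$, the polynomial $R$ has real roots. Thus $R_1^2\ge4R_0R_2$ and $N\asymp M/\Delta$.

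*Part 2: simplification.* We have

$$
R_2\asymp\beta_0+K\lesssim1,\qquad R_1\asymp\beta_0\beta_1+K,\qquad D_1\asymp\beta_1S_2+K\lesssim1,\qquad D_2\asymp S_1,
$$

and $D_0=\beta_0\beta_1\beta_2+K_1\beta_2+K_2\beta_1$. Collecting terms by their degree in $(K_1,K_2)$ gives

$$
M\asymp(\beta_0\beta_1+K_1)S_1S_2+K_2S_1^2+K^2,\qquad\Delta\asymp\beta_1S_1S_2+K_1S_1+K_2S_2.
\tag{16}
$$

By (12), $\beta_0\asymp x(\gamma+\alpha_{\rm f}+c_2\alpha)$, while $K_i\asymp c_i\rho_ix$. Hence $K_i\lesssim c_ix\lesssim K_i+\beta_0\beta_i$. Adding $\beta_0\beta_i$ to $K_i$ does not change the order of either right side in (16), because $\beta_0\le S_2\le S_1$ and $\beta_2S_1\le\beta_1S_2$. So we may replace $K_i$ by $c_ix$ there.

Put $W=\beta_1S_1+(1+c_2)x$. After this replacement, comparing terms of equal degree gives

$$
M\asymp(\beta_0+x/S_1)\Delta+c_2xW,\qquad\Delta\asymp S_2W+\beta_1x.
$$

Therefore

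$$
N\asymp\beta_0+\frac x{S_1}+\frac{c_2x}{S_2+\beta_1x/W}.
\tag{17}
$$

Let $W_0=\alpha_{\rm f}^2+(1+c_2)x$. Since $(\gamma+1+c_2)x\lesssim1$,

$$
S_1\asymp\alpha_{\rm f}+\gamma x,\qquad S_2\asymp\alpha+\gamma x+\alpha_{\rm f}x,\qquad W\asymp W_0+\alpha_{\rm f}\gamma x\lesssim1.
$$

Moreover, $W_0^2\ge\alpha_{\rm f}^2x$ implies

$$
0\le\frac{\alpha_{\rm f}x}{W_0}-\frac{\alpha_{\rm f}x}{W_0+\alpha_{\rm f}\gamma x}\le\gamma x.
$$

So the last denominator in (17) is of order $\alpha+\gamma x+\alpha_{\rm f}x/W_0$. Both denominators in (17) are $\lesssim1$, so the fractions absorb the part $x(\alpha_{\rm f}+c_2\alpha)$ of $\beta_0$. This proves $N\asymp\mathsf N$.

*Part 3: general initial states.* For a polynomial $q=q_2\zeta^2+q_1\zeta+q_0$, let

$$
\|q\|^2=(D_1q_2^2+q_1^2+D_2q_0^2/D_0)/\Delta.
$$

This dominates the cross term in Lemma A.7, since $D_1D_2\ge D_0$. Each of $D_0,D_1,D_2,\Delta$ is a polynomial in $y$ of degree at most two with nonnegative coefficients. Its logarithmic derivative with respect to $\log y$ therefore lies in $[0,2]$. Since $x\partial_x=(1+by)y\partial_y$, Lemma A.7 and (15) give

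$$
G_x(Z)+|x\partial_xG_x(Z)|\lesssim\|R_Z\|^2+\|y\partial_yR_Z\|^2
\lesssim\frac{p(Z)^2M+\sum_i\omega_i^2z_i^2(D_1+\beta_{3-i}^2)}\Delta.
$$

Here $\omega_i^2\le K_if_i/y$, and $K_i(D_1+\beta_{3-i}^2)\lesssim M$ by (16). Finally, $p(Z)^2\lesssim z_0^2+y^{-1}\sum_if_iz_i^2$ because $K\lesssim1$. This proves (14). ∎

Next we construct Lyapunov functions that do not depend on the learning rate while it is small. This is what allows arbitrary variation in that range. Put $\beta=\beta_2\in[\alpha/2,\alpha]$ and

$$
U=\frac a{2\beta}\sum_if_iz_i^2,\qquad E_x=z_0^2+U/\bar\tau,\qquad F_x=\min\{\tau,1\}z_0^2+U/\bar\tau.
$$

**Lemma A.5 (Lyapunov functions).**

1. *$E_x(Z)\asymp p(Z)^2+U/\bar\tau$ and $F_x(A_xZ)\lesssim F_x(Z)$.*
2. *There are quadratic forms $L_x$ and $\Phi_x$ that depend on $x$ only through $\bar x$, continuously and piecewise smoothly, such that*

$$
\begin{aligned}
L_x&\asymp E_x,&\dot L_x&\le-c\alpha F_x,&|\bar x\partial_{\bar x}L_x|&\lesssim E_x,\\
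0\le\Phi_x&\lesssim\mathsf N(\bar x)E_x,&\dot\Phi_x&\le-2\Upsilon_x^2,&|\bar x\partial_{\bar x}\Phi_x|&\lesssim\mathsf N(\bar x)E_x.
\end{aligned}
$$

*Proof.* Let $\vartheta=ay/(2\beta)=\tau(1-\alpha/2)/(1-bx)$. Then $\vartheta\asymp\tau$. If $\tau\le1/4$, then $bx\le\alpha/8$, so $\vartheta\le1/4$.

*Proof of 1.* We have $K\le2by$, and $K\le\beta\vartheta$ by (12). Hence $K\lesssim\min\{1,\tau\}$. By Cauchy–Schwarz,

$$
\Big(\sum_if_i|z_i|\Big)^2\le\frac{2\beta(f_1+f_2)}aU\lesssim U/\bar\tau,
$$

since the coefficient is at most $1$ and equals $K/\vartheta$ for $x>0$. This proves the first claim and, with $\beta_0\lesssim1$, bounds the first coordinate of $A_xZ$. For the other coordinates, use $U(A_xZ)\le2U(Z)+2\vartheta Kz_0^2$.

*Proof of 2.* Put

$$
z_*=\sum_i\frac{f_iz_i}{\beta_i},\qquad\mathcal D=\frac a{2\beta}\sum_if_i\beta_iz_i^2\ge\beta U.
$$

Cauchy–Schwarz and (12) give $z_*^2\le U$ and $(\sum_if_i|z_i|)^2\le\beta\mathcal D$. Along the flow,

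$$
\dot z_0-\dot z_*=-\beta\vartheta z_0,\qquad\dot U=-2\mathcal D+2\vartheta z_0\sum_if_iz_i.
$$

For $\tau\le1/4$, use $L^-=(z_0-z_*)^2+U\asymp E_x$, which is independent of $x$. Then

$$
\dot L^-\le-2\beta\vartheta z_0^2-2\mathcal D+4\vartheta|z_0|\sqrt{\beta\mathcal D}\le-(\beta\vartheta z_0^2+\mathcal D)\le-c\alpha F_x.
$$

Since $by\le\beta\vartheta$, we also have $\Upsilon_x^2\le2\beta(\beta\vartheta z_0^2+\mathcal D)\le-2\beta\dot L^-$.

For $\tau\ge1/8$, use

$$
L_x^+=z_0^2+\frac U\vartheta-\frac{z_0z_*}{1+\vartheta}.
$$

The last term is at most $\frac14(z_0^2+U/\vartheta)$ in absolute value. So $L_x^+\asymp E_x$ and $|x\partial_xL_x^+|\lesssim E_x$.

Let $J=\beta_0z_0^2+\mathcal D/\vartheta$. The derivative of $z_0^2+U/\vartheta$ along the flow is $-2J$. Cauchy–Schwarz and (12) give $\dot z_0^2\le\beta\vartheta J$, and we also have $z_*^2\le\vartheta J/\beta$. Therefore

$$
\frac{d}{dt}(z_0z_*)=\dot z_0z_*+z_0\dot z_0+\beta\vartheta z_0^2\ge\tfrac12\beta\vartheta z_0^2-(\vartheta+\tfrac12)J.
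$$

It follows that $\dot L_x^+\le-J-\frac{\beta\vartheta}{2(1+\vartheta)}z_0^2\le-c\alpha F_x$.

Now let $\psi=\min\{1,8\bar\tau-1\}$ and set

$$
L_x=(1-\psi)L^-+\psi L_x^+,\qquad\Phi_x=4\beta(1-\psi)L^-+\psi G_x,
$$

omitting terms with zero weight. The claims follow from the estimates above, Lemma A.4, and the bound $\mathsf N(\bar x)\gtrsim\alpha$ from (7). ∎

**Lemma A.6 (Dissipation along a schedule).** *Assume (A1) and (A2), with $\varepsilon_0$ sufficiently small. Write*

$$
E_n=E_{x_n}(Z_n),\qquad\bar{\mathsf N}_n=\mathsf N(\bar x_n),\qquad\Gamma_{m,n}=\alpha\sum_{l=m}^{n-1}\min\{\tau_l,1\}.
$$

*For $0\le m\le n\le k$, with constants independent of $\varepsilon_0$,*

$$
E_n\lesssim e^{-c\Gamma_{m,n}}E_m,\qquad
\bar{\mathsf N}_nE_n\lesssim e^{-c\Gamma_{m,n}}\bar{\mathsf N}_mE_m,\qquad
\sum_{l=m}^{k-1}v_l^2\lesssim\bar{\mathsf N}_mE_m.
$$

*Proof.* Since $2Z_n=(I-A_{x_n})\Sigma_n$, Lemma A.5 gives

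$$
F_{x_n}(\Sigma_n)\gtrsim F_{x_n}(Z_n)\ge\min\{\tau_n,1\}E_n.
$$

By (13), $L_{x_n}(Z_{n+1})\le e^{-c\Gamma_{n,n+1}}L_{x_n}(Z_n)$.

Let $\iota_n=\mathbb I_{\{\tau_n>1/8\}}$. By (A2),

$$
|\log(\bar x_{n+1}/\bar x_n)|\le\varepsilon_0\alpha(\iota_n+\iota_{n+1}).
$$

Replacing $x_n$ by $x_{n+1}$ thus multiplies each of $L_x$ and $\mathsf N(\bar x)L_x$ by at most $\exp(C\varepsilon_0\alpha(\iota_n+\iota_{n+1}))$, where we used (7). Since $\alpha\sum_{l=m}^{n-1}(\iota_l+\iota_{l+1})\le16\Gamma_{m,n}+1$, the first two bounds follow for small $\varepsilon_0$.

By (13), $v_l^2\le\Phi_{x_l}(Z_l)-\Phi_{x_l}(Z_{l+1})$. Summing over $l$ gives

$$
\sum_{l=m}^{k-1}v_l^2\le\Phi_{x_m}(Z_m)+C\varepsilon_0\alpha\sum_{l=m}^{k-1}(\iota_l+\iota_{l+1})\bar{\mathsf N}_{l+1}E_{l+1}.
$$

Apply the second bound to the last sum. We have $\sum_{l\ge m}\alpha\iota_le^{-c\Gamma_{m,l}}\lesssim1$, because $\alpha\iota_l/8\le\Gamma_{l,l+1}\le1$. This proves the third bound. ∎

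**Proof of Theorem 3.3.** Steps 1 and 2 show that $V\asymp\mathsf V$ in each direction.

*Step 1: the noise when $\tau_0>1/6$.* Since $E_0=1$, Lemma A.6 gives $V\lesssim\mathsf N(x_0)$.

For the lower bound, let $m=\lceil\Omega/\alpha\rceil$ for a constant $\Omega$ chosen below. The first alternative of (A4) fails, so $\alpha k\ge C_1$. Hence $m\le k$ if $C_1\ge\Omega+1$. If also $\varepsilon_0(\Omega+1)\le\log(4/3)$, then (A2) gives $\tau_n>1/8$ for all $n\le m$. By (13), (14) and Lemma A.6,

$$
\begin{aligned}
\sum_{n<m}v_n^2&=G_{x_0}(Z_0)-G_{x_m}(Z_m)+\sum_{n<m}(G_{x_{n+1}}-G_{x_n})(Z_{n+1})\\
&\ge N(x_0)-C(e^{-c\Omega}+\varepsilon_0)\mathsf N(x_0).
\end{aligned}
$$

Choose $\Omega$ large, and then $\varepsilon_0$ small and $C_1$ large. Since $N\asymp\mathsf N$, this gives $V\gtrsim\mathsf N(x_0)$.

*Step 2: the noise when $\tau_0\le1/6$.* If every $\tau_n\le1/4$, apply (10) with $m=k$. Otherwise, let $m$ be the first index with $\tau_m>1/4$, and put $n_\alpha=\lceil1/\alpha\rceil$.

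By (A2) and $\varepsilon_0\le1/10$, we have $\tau_n>e^{-2/5}/4>1/6$ whenever $0\le m-n\le2n_\alpha$. In particular, $m>2n_\alpha$. For $m-n_\alpha\le n<m$,

$$
h_n\ge\frac\alpha{6a}\sum_{\ell<n_\alpha}\kappa_\ell\ge\frac\alpha6(1-e^{-1})\ge\frac\alpha{10}.
$$

Therefore

$$
\sum_{n<m}h_n^2e^{-2X_n}\ge\frac\alpha{100}e^{-2X_m}.
\tag{18}
$$

By (10) and (18), it suffices to show that the terms with $n\ge m$ contribute $\lesssim\alpha e^{-2X_m}$ to both $\mathsf V$ and $V$. For $\mathsf V$, this is (6).

For $V$, Lemma A.2 gives $p_l\le(1-\alpha/2)^{l-m}p_m$ for $l<m$. Together with $x_l\le\alpha/(4a)$, this yields

$$
0\le z_{i,m}\le\frac{\alpha p_m}{a(1-\rho_i)}\quad(i=1,2),\qquad U(Z_m)\le\frac{p_m^2}a\sum_i\frac{f_i}{\beta_i}\le p_m^2.
$$

Thus $E_m\lesssim p_m^2\le e^{-2X_m}$. Also $\bar{\mathsf N}_m\le ax_m\le\alpha$ by (A2). Lemma A.6 gives the required bound.

*Step 3: the signal.* We show that either $p_k^2\asymp e^{-2a\lambda T_k}$, or both quantities are $\lesssim V/B$. Put $\Lambda=\log(eB/\alpha)\ge1$.

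First suppose $\max_n\tau_n\le1/(6\Lambda)$. If $Y_k\le1$, then (9) gives $p_k^2\asymp e^{-2a\lambda T_k}$. If $Y_k>1$, choose $n$ with $\frac14\le Y_n\le\frac12$, which is possible because the increments of $Y$ are at most $1/36$. Then $X_k-X_n\ge6\Lambda(Y_k-Y_n)\ge3\Lambda$, so

$$
\mathsf V\ge\alpha Y_ne^{-2X_n}\ge\tfrac\alpha4e^{6\Lambda}e^{-2X_k}\ge Be^{-2X_k}.
$$

By (9), both signal quantities are at most $e^{-2X_k}\lesssim V/B$.

Now suppose $\max_n\tau_n>1/(6\Lambda)$. Then the second alternative of (A4) holds. It implies $k\ge1/\alpha$, hence $\Lambda\le\log(eBk)$, and

$$
\Gamma_{0,k}\ge\frac{\alpha T_k}{6\Lambda\eta_{\max}}\ge\frac{C_1}6\log(eBk).
$$

We have $p_k^2\lesssim E_k\lesssim e^{-c\Gamma_{0,k}}$ and $a\lambda T_k\ge\Gamma_{0,k}$. For large $C_1$, both signal quantities are therefore at most $1/(4Bk)$. Then (6) gives $V\ge1/(4k)$, as required.

*Step 4: summation.* By (A3), $\lambda_j|w_j^\star|^2\le2C_0\sigma^2$. Steps 1–3 thus give, with constants depending on $\delta$ and $C_0$,

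$$
\lambda_j|w_j^\star|^2p_{j,k}^2+\frac{\sigma^2}BV_j\asymp\lambda_j|w_j^\star|^2e^{-2a_j\lambda_jT_k}+\frac{\sigma^2}B\mathsf V_j.
$$

The expectation on the right of (8) lies in $[\sigma^2,(1+4C_0)\sigma^2]$. Summing over $j$ proves (4). ∎

**Proof of Proposition 3.6.**

*Part 1.* At every horizon up to $k$, Lemmas A.5 and A.6 bound the signal factor $p^2$ by a constant. Also $V\lesssim\mathsf N(\lambda\eta_{\max})$. This follows from (6), (7) and (10) if $a\lambda\eta_{\max}\le\alpha/4$, and from Lemma A.6 and (7) otherwise. So (8) shows that $\bar{\mathcal E}=\max_{i\le k}\mathbb E\mathcal E(w_i)$ satisfies

$$
\bar{\mathcal E}\le C\mathcal E(w_0)+Cc_\star(\sigma^2+4\bar{\mathcal E}).
$$

Take $c_\star$ small.

*Part 2.* Let $\ell=\liminf_k\mathbb E\mathcal E(w_k)<\infty$. Fatou's lemma in (8) gives $2\ell\ge B^{-1}(\sigma^2+2\ell)\sum_jN_j(\lambda_j\eta)$. Hence

$$
\sum_jN_j(\lambda_j\eta)<B.
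\tag{19}
$$

With $\kappa(\zeta)=\sum_\ell\kappa_\ell\zeta^\ell$, recursion (5) gives

$$
\sum_nv_n\zeta^n=\frac{x\kappa(\zeta)}{1-\zeta+x\zeta\kappa(\zeta)}.
$$

The numerator is positive on $[-1,0]$. The denominator equals $1$ at $0$ and $2(1-bx)$ at $-1$. If $bx\ge1$, this rational function has a pole in the closed unit disc, contradicting $N(x)<\infty$. The last claim follows from (19) and Lemma A.4. ∎

**Proof of Corollaries 3.7 and 3.9.** Under the hypotheses of Corollary 3.7, take $m$ as in Step 2, with $m=k$ if no such index exists. In both cases $m\ge2n_\alpha$. Put $\tilde X_n=a\sum_{l<n}x_l$. The contribution of the direction to the kernel sum is $\sum_{n<k}(ax_n)^2e^{-2\tilde X_{n+1}}$, and we compare it with $\mathsf V$.

For $n<m$, (9) gives $0\le\tilde X_{n+1}-X_n\le\frac12$. Slow variation gives $h_n\lesssim ax_n$, and also $h_n\gtrsim ax_n$ when $n\ge n_\alpha$. The first $2n_\alpha$ terms of the kernel sum are mutually comparable. Hence the two sums restricted to $n<m$ have the same order.

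For $m\le n<k$, slow variation gives

$$
ax_n\le ax_m+2\varepsilon_0\alpha(\tilde X_n-\tilde X_m)\le\alpha(1+\tilde X_n-\tilde X_m).
$$

The rest of the kernel sum is therefore at most $\alpha e^{-2X_m}\int_0^\infty(1+t)e^{-2t}dt$, which (18) absorbs. This proves Corollary 3.7.

Now let the schedule be constant. If $\tau\le1/6$, the same comparison gives $\mathsf V\asymp ax\min\{1,axk\}$, and $ax\asymp\mathsf N(x)$ by (7). If $\tau>1/6$, then $\mathsf V=\mathsf N(x)$ and $axk\gtrsim1$. This proves Corollary 3.9. ∎

**Proof of Corollary 3.10.** Constants may now depend on $\sigma$ and on fixed exponents. Since $1+\mu+\mu^2<\nu$, all index ranges below lie in $[1,d]$ for large $k$.

*Part 1: lower bounds.* By (6) and (8), every schedule satisfies

$$
\mathbb E\mathcal E(w_k)\gtrsim\sum_j\min\{\lambda_j|w_j^\star|^2,\sigma^2/k\}\gtrsim k^{-s\theta_\star}.
$$

Next, if $\sum_{n<k}\tilde h_n\le\frac12$, induction in (5) gives $0\le v_n\le\tilde h_n$ and $p_k\ge\frac12$. Write $\eta=\eta_{\max}$ and $\bar\alpha_\#=\max\{\alpha_\#,1/k\}$. In direction $j$,

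$$
\sum_{n<k}\tilde h_n\le k\lambda_j\big(\gamma\eta+\eta/\bar\alpha_{\rm f}+\chi_j\eta/\bar\alpha_{\rm s}\big).
\tag{20}
$$

Let $\eta$ be stable. By (19), $(2b_j\lambda_j\eta)^2\le(\kappa_{j,0}\lambda_j\eta)^2\le N_j(\lambda_j\eta)<1$. So Lemma A.4 applies with $\delta=1/2$, and $\sum_j\mathsf N_j(\lambda_j\eta)\lesssim1$.

The first term of (3) gives $\gamma\eta\lesssim1$. Summing the second term over $\bar\alpha_{\rm f}^{-1/\nu}\le j\le2\bar\alpha_{\rm f}^{-1/\nu}$ gives $\eta\lesssim\bar\alpha_{\rm f}^{1/\nu}$. Hence $\eta/\bar\alpha_{\rm f}\lesssim k^\mu$. Let $j_0=\lceil Ck^{(1+\mu)/\nu}\rceil$ with $C$ large.

- Suppose $\chi=0$ or $r\ge2j_0$. Then (20) is at most $\frac12$ for $j_0<j\le2j_0$, so the risk is $\gtrsim k^{-s(1+\mu)}$.
- Otherwise, the directions $2j_0<j\le4j_0$ are flat and have $\lambda_j\asymp k^{-1-\mu}$. For them, the last denominator in (3) is at most
$$
\alpha_{\rm s}+\gamma\eta\lambda_j+\min\{\alpha_{\rm f},\eta\lambda_j/\alpha_{\rm f}\}\lesssim\bar\alpha_{\rm s}.
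$$
Summing over these directions gives $\chi\eta/\bar\alpha_{\rm s}\lesssim k^{1+\mu}/j_0\lesssim k^{\mu+\mu^2}$. Thus (20) is at most $\frac12$ for $j\ge C'k^{(1+\mu+\mu^2)/\nu}$, and the risk is $\gtrsim k^{-s(1+\mu+\mu^2)}$.

*Part 2: choice of parameters.* Fix $0<\theta\le\theta_\star$ with $\theta<1+\mu+\mu^2$. It remains to attain risk $\lesssim k^{-s\theta}$, using $\chi=0$ when $\theta<1+\mu$.

- If $\theta<1+\mu$, take $\theta_0=\theta$, $\chi=0$ and $r=0$.
- Otherwise, choose $\theta_0<1+\mu$ with $\theta<1+\mu\theta_0$. Take $\chi=k^{\theta-\theta_0}$ and $r=\lceil k^{(\theta_0-\epsilon)/\nu}\rceil$.

Here $\epsilon>0$ is a small fixed number. In both cases, let $m=k^{1-\epsilon}$, fix $P\ge\max\{\nu,4/\epsilon\}$, and set

$$
\alpha_{\rm f}=\frac1m,\qquad\alpha_{\rm s}=\frac1{2m},\qquad\gamma=m^{1/\nu},\qquad\eta=\frac{k^{\theta_0-1}}m,\qquad\eta_i=\eta\Big(1-\frac ik\Big)^P.
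$$

At $x=\lambda_j\eta$, the three terms of (3), summed over $j$, are at most constant multiples of

$$
\gamma\eta=k^{\theta_0-1}m^{-\mu},\qquad
\gamma^{-1}\sum_j\min\{1,m\gamma\eta\lambda_j\}\lesssim(\gamma\eta)^{1/\nu},\qquad
m\chi\eta\sum_{j>r}\lambda_j.
$$

The last quantity is zero or $\lesssim k^{\theta-1-\mu(\theta_0-\epsilon)}$. All three tend to zero for small $\epsilon$. Consequently (A1) holds with $\delta=1/2$ for large $k$, and $\eta$ is stable by Proposition 3.6.

In backward time, $x_n=\lambda_j\eta((n+1)/k)^P$. If $n+1\ge2Pm/\varepsilon_0$, then $\log(x_{n+1}/x_n)\le\varepsilon_0\alpha_j$. For smaller $n$, we have $a_jx_{n+1}\lesssim k^{2-P\epsilon}$, which is below $\alpha_j/8$ for large $k$. This gives (A2) and $\tau_0\le1/6$. Proposition 3.6 gives (A3), and $\alpha_jT_k/\eta\gtrsim k^\epsilon$ gives (A4). So Theorem 3.3 applies.

*Part 3: evaluation of the law.* We have $a_jT_k\asymp k^\theta$ for $j>r$, and $a_j\lambda_jT_k\gtrsim k^\epsilon$ for $j\le r$. Hence $\mathsf S(T_k)\lesssim k^{-s\theta}$.

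Since $\kappa_\ell$ is nonincreasing, $\tilde h_n\asymp x_n\sum_{\ell\le n}\kappa_\ell$. It follows that $h_l\gtrsim h_n$ for $n/2\le l\le n$, so $X_n\ge c(n+1)h_n-\frac14$. Let $H_j=a_j\lambda_j\eta k\lesssim k^\theta j^{-\nu}$. Using also $h_n\le ax_n$, we get

$$
\mathsf V_j\lesssim\sum_{l=1}^k\min\Big\{\frac{H_j}k\Big(\frac lk\Big)^P,\frac1l\Big\}^2\lesssim\frac1k\min\big\{H_j^2,H_j^{1/(P+1)}\big\}.
$$

Since $\nu<P+1$, summing over $j$ gives $\sum_j\mathsf V_j\lesssim k^{\theta/\nu-1}$. This is at most $k^{-s\theta}$ because $\theta\le\theta_\star$. ∎

### A.1 Useful Lemmas

**Lemma A.7 (Third-order integral formula [11]).** *Let $D(\zeta)=\zeta^3+D_2\zeta^2+D_1\zeta+D_0$, with $D_0,D_2>0$ and $\Delta=D_1D_2-D_0>0$. If $\varphi_q$ has Laplace transform $(q_2\zeta^2+q_1\zeta+q_0)/D(\zeta)$, then*

$$
2\int_0^\infty\varphi_q(t)^2\,dt=\frac{D_1q_2^2+q_1^2-2q_0q_2+D_2q_0^2/D_0}{\Delta}.
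$$

*Proof.* Let $\varphi$ solve $D(\partial_t)\varphi=0$ with $\varphi(0)=\varphi'(0)=0$ and $\varphi''(0)=1$. It decays exponentially by the Routh–Hurwitz criterion, and $\varphi_q=q_0\varphi+q_1\varphi'+q_2\varphi''$.

Put $I_l=\int_0^\infty(\varphi^{(l)})^2$. Integration by parts gives $\int\varphi\varphi'=\int\varphi'\varphi''=0$ and $\int\varphi\varphi''=-I_1$. Multiplying the differential equation by $\varphi$, $\varphi'$ and $\varphi''$ and integrating gives

$$
D_0I_0=D_2I_1,\qquad I_2=D_1I_1,\qquad D_2I_2-D_0I_1=\tfrac12.
$$

Thus $I_1=1/(2\Delta)$, and expanding $\varphi_q^2$ proves the formula. ∎
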